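# Additive Bijections between Classes of Maximal Monotone Operators in $\mathbb R^n$, $n\ge 2$, Are Projective up to Skew Affine Terms

Claude

*Autonomous unpublished manuscript*

In this paper, we ask how much of a closed convex set $C$ is remembered by the additive semigroup $\mathcal M(C)$ of all maximal monotone operators with effective domain $C$, or equivalently, by the corresponding semigroup of maximal monotone functions for equilibrium problems. For sets with nonempty interior in Euclidean spaces of dimension at least two, we prove that every additive bijection of $\mathcal M(C)$ onto $\mathcal M(C')$ is induced, up to the addition of skew affine operators, by a projective map of $C$ onto $C'$. Neither continuity nor homogeneity is assumed. In particular, the semigroup determines the dimension and the projective class of such a set.

Keywords: equilibrium problem, maximal monotone operator, maximal monotone function, additive bijection, projective map

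2020 Mathematics Subject Classification: Primary 47H05; Secondary 52A20, 26B30

## 1. Introduction

Let $C$ be a closed convex subset of $\mathbb R^n$ with nonempty interior, and $\mathcal M(C)$ the family of all maximal monotone operators $A$ with $D(A)=C$. Each such operator defines an equilibrium problem on $C$ through the function
$$f_A(x,y)=\sup\{\langle y-x,x^*\rangle : x^*\in Ax\}.\tag{1}$$
Aoyama, Kimura and Takahashi [3, Theorem 4.7] proved, in the setting of reflexive Banach spaces, that $A\mapsto f_A$ is a bijection of $\mathcal M(C)$ onto an axiomatically described class $\mathcal F_0(C)$ of maximal monotone functions. In our setting $\mathcal M(C)$ is closed under addition [11] and $f_{A+B}=f_A+f_B$. Thus the two classes are copies of one commutative semigroup, whose neutral element is the normal cone operator $N_C$.

The set $C$ is fixed in [3]. Our purpose is to decide whether the semigroup determines $C$, and to find all its isomorphisms. We do this in every finite dimension $n\ge2$. If $\Gamma\colon\mathcal M(C)\to\mathcal M(C')$ is a bijection with $\Gamma(A+B)=\Gamma A+\Gamma B$, then there is a projective map $Tx=(Lx+b)/d(x)$ of $C$ onto $C'$ such that
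$$d(x)d(y)\,f_{\Gamma A}(Tx,Ty)=f_A(x,y)+\langle y-x,r(A)x\rangle\quad\text{for all }x,y\in C,\tag{2}$$
where $r(A)$ is an affine operator with skew linear part. This description is false in dimension one. We do not treat infinite-dimensional spaces.

To our knowledge, the question has not been considered before. The closest results concern convex functions. Isomorphisms for the pointwise order were classified in [5] and [9], and for functions on a convex subset of $\mathbb R^n$ in [4], where projective maps also appear; see [6] for additive bijections of closed convex sets containing the origin. The pointwise order is of no use here, because $f_A\le f_B$ implies $A=B$. The fact that projective maps act on monotone operators is a form of the classical projective invariance of infinitesimal rigidity; see [10]. Monotone operators on finite sets are studied as expansive motions in [13], and Lemma 3.2 of that paper is a discrete counterpart of the convexity argument in our Lemma 4.1. Testing monotone maps against positive semidefinite matrix fields, as we do in Lemma 4.4, is the subject of [7].

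In §2 we collect facts on monotone operators and describe the action of projective maps. In §3 we recover points from the semigroup. As in theorems of Banach–Stone type, points appear as multiplicative functionals; here these come from the jumps of the operators. In §4 we show that the resulting point map is locally projective and that it governs the whole of each operator, and not only its jumps. In §5 we pass from local to global and state the classification.

## 2. Preliminaries

From now on, $n\ge2$, and $C\subset\mathbb R^n$ is a closed convex set with nonempty interior $\Omega$. Balls are open, and $U\Subset\Omega$ means that $\overline U$ is a compact subset of $\Omega$. A *field* is a locally bounded measurable map $u\colon\Omega\to\mathbb R^n$, defined up to null sets. We write $I$ for the identity field, $\mathbf 1$ for the identity matrix, and
$$e(u)=\tfrac12(Du+Du^{\top})$$
for the symmetric part of the distributional derivative. A field is *rigid* if it is affine with skew linear part; the space of rigid fields is denoted by $\mathcal R$. On a connected open set, $e(u)=0$ if and only if $u$ is rigid. On a convex open set, $u$ is monotone off a null set if and only if $e(u)$ is a positive semidefinite measure. We fix a ball $U_0\Subset\Omega$ and call a field *normalized* if it is orthogonal to $\mathcal R$ in $L^2(U_0)$.

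We use the following known facts.

**(P1)** A monotone map $u$ defined on a dense subset of $\Omega$ has a unique maximal monotone extension $A$ with $\Omega\subset D(A)\subset C$. For $x\in\Omega$, the set $Ax$ is the convex hull of the cluster values of $u$ at $x$. In $\Omega$, the operator $A$ is locally bounded, upper semicontinuous, and single-valued on a $G_\delta$ set of full measure. See [12, Chapter 12] and [1].

Accordingly, we identify a monotone field with its maximal monotone extension. This identification respects sums.

**(P2)** For each compact $K\subset\Omega$ there are a compact $K_1\subset\Omega$ and $c>0$ such that $\sup_K|A|\le c\operatorname{tr}e(A)(K_1)$ for all normalized monotone fields $A$. This follows from the Korn–Poincaré inequality [15, Chapter II] and the local bound of a monotone field by its $L^1$ norm [1].

**(P3)** A locally uniformly bounded sequence of monotone fields has a subsequence $\{A_k\}$ converging in $L^1_{\rm loc}$ to a monotone field $A$. If $x_k\to x\in\Omega$ and $A_kx_k\ni x_k^*\to x^*$, then $x^*\in Ax$. See [1].

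**(P4)** If $K$ is compact and convex, every nonempty monotone subset of $\mathbb R^n\times K$ is contained in a maximal monotone operator with domain $\mathbb R^n$ and range in $K$. See [8].

**(P5)** Let $A$ be a monotone field. The set of $x\in\Omega$ at which $Ax$ is not a singleton is $\sigma$-finite for the Hausdorff measure $\mathcal H^{n-1}$, and $Ax$ is a point or a segment for $\mathcal H^{n-1}$-almost every $x\in\Omega$. On every Borel set that is $\sigma$-finite for $\mathcal H^{n-1}$, the measure $e(A)$ has density $(\operatorname{diam}Ax)\,\nu_x\otimes\nu_x$ with respect to $\mathcal H^{n-1}$, where $\nu_x$ is a unit vector parallel to $Ax$. See [1] and [2, Chapter 3].

On subsets of hyperplanes, "almost every" refers to $\mathcal H^{n-1}$. We also note that a monotone field has at most countably many values with nonempty interior, because these interiors are pairwise disjoint.

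**Lemma 2.1.** *Let $A$ be a monotone field, $z\in\Omega$ and $p\in\partial C$. Then $p\in D(A)$ if and only if $\langle z-p,x^*\rangle$ is bounded below for $x\in(p,z)$ and $x^*\in Ax$. Consequently, bounded monotone fields and Lipschitz monotone fields belong to $\mathcal M(C)$, and if a sum of two monotone fields belongs to $\mathcal M(C)$, then so does each of them.*

**Proof.** Necessity follows from monotonicity. Conversely, let $|A|\le c$ on the ball $B(z,\delta)$. Monotonicity against the points of this ball gives
$$\delta|x^*|\le\langle x-z,x^*\rangle+c(|x-z|+\delta)$$
for $x^*\in Ax$. So $A$ is bounded on $(p,z)$, and $p\in D(A)$ because the graph of $A$ is closed. For the last assertion, note that $\langle z-p,x^*\rangle$ is bounded above on $(p,z)$ for every monotone field. □

Let $V=\mathcal M(C)-\mathcal M(C)$, a vector space of fields containing all Lipschitz fields. Write $u\preceq w$ if $e(u)\le e(w)$. By Lemma 2.1,
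$$\mathcal M(C)=\{u\in V:0\preceq u\}.$$
A *cutoff* is a function $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$. We have
$$e(\chi u)=\chi e(u)+\nabla\chi\odot u,\tag{3}$$
where $a\odot b=(a\otimes b+b\otimes a)/2$. Hence, if $A,Q\in\mathcal M(C)$ and $e(Q)\ge\mathbf 1\,dx$ on $\operatorname{supp}\nabla\chi$, then
$$-cQ\preceq\chi A\preceq A+cQ,\qquad c=\|\nabla\chi\|_\infty\sup_{\operatorname{supp}\chi}|A|.\tag{4}$$
By Lemma 2.1, both $\chi A+cQ$ and $(1-\chi)A+cQ$ belong to $\mathcal M(C)$. In particular, $V$ is stable under multiplication by $C_c^\infty(\Omega)$.

For a monotone field $A$, $x\in\Omega$ and $v\in\mathbb R^n$, put
$$j_{x,v}(A)=f_A(x,x+v)+f_A(x,x-v).$$
For $|v|=1$ this is the width of $Ax$ in the direction $v$. It is additive and local in $A$, so it extends linearly to fields that are differences of monotone fields near $x$. We write $j_x(u)$ for the function $v\mapsto j_{x,v}(u)$. It vanishes if $u$ is Lipschitz near $x$, and (P1) gives $j_x(\chi u)=\chi(x)j_x(u)$. In the situation of (P3),
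$$\limsup_{k\to\infty} j_{x_k,v}(A_k)\le j_{x,v}(A).\tag{5}$$
If $u$ is a difference of monotone fields and $H$ is a hyperplane, (P5) shows that
$$j_x(u)=0\text{ for almost every }x\in H\cap\Omega\iff e(u)\text{ vanishes on }H\cap\Omega.\tag{6}$$
For a given $u$, these conditions hold for all but countably many $H$.

If $H=\{\ell=0\}$, where $\ell$ is affine and $\nu=\nabla\ell$ is a unit vector, we call $h_H=\nabla\max(\ell,0)$ the *hinge* on $H$. It belongs to $\mathcal M(C)$, the measure $e(h_H)$ is concentrated on $H$, and $j_{x,v}(h_H)=|\langle\nu,v\rangle|$ for $x\in H\cap\Omega$.

By a *projective map* we mean a map
$$Tx=\frac{Lx+b}{d(x)},\qquad d(x)=\langle a,x\rangle+\alpha,\qquad\det\begin{pmatrix}L&b\\a^\top&\alpha\end{pmatrix}\ne0,$$
considered on a set where $d>0$. The matrix is part of the data, and $T^{-1}$ carries the inverse matrix. Put
$$(T^*u)(x)=d(x)^2\,DT(x)^\top u(Tx).$$
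Since $d(y)(Ty-Tx)=d(x)DT(x)(y-x)$, we have
$$\langle y-x,(T^*u)(x)\rangle=d(x)d(y)\langle Ty-Tx,u(Tx)\rangle.\tag{7}$$
Thus $T^*$ preserves monotonicity and rigidity, and its inverse is $(T^{-1})^*$.

**Lemma 2.2.** *Let $T$ be a projective map of $C$ onto a closed convex set $C'$. Then $T^*$ is an additive bijection of $\mathcal M(C')$ onto $\mathcal M(C)$, and $f_{T^*A'}(x,y)=d(x)d(y)f_{A'}(Tx,Ty)$ for $x,y\in C$.*

**Proof.** By (7), $T^*$ is an inclusion-preserving bijection between the monotone subsets of $C'\times\mathbb R^n$ and those of $C\times\mathbb R^n$. Suppose that $D(A)=C$ and that $A$ is maximal among the latter sets. Then $A=A+N_C$. If $x\notin C$ and $p$ is its nearest point in $C$, then $Ap$ contains a ray in the direction $x-p$, so no pair $(x,x^*)$ is monotonically related to $A$. Hence $A$ is maximal monotone. The same holds for $C'$, and the formula follows from (7). □

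Finally, we need the local fundamental theorem of projective geometry.

**Lemma 2.3 (Shiffman [14]; see also [4]).** *Let $n\ge2$. A continuous injection of a ball of $\mathbb R^n$ into $\mathbb R^n$ that takes collinear points to collinear points is the restriction of a projective map.*

## 3. Recovering the points

In this section and the next, $C'\subset\mathbb R^m$ is a second closed convex set with nonempty interior, $m\ge2$, and $\Gamma\colon\mathcal M(C)\to\mathcal M(C')$ is an additive bijection. Objects attached to $C'$ carry a prime.

The map $\Gamma$ extends to a group isomorphism $V\to V'$ that preserves $\preceq$ in both directions. For $A\in\mathcal M(C)$ and $t\in\mathbb R$, comparison with rational multiples gives $e(\Gamma(tA))=t\,e(\Gamma A)$. Let $\Psi u$ and $\Theta u'$ be the normalized fields that differ from $\Gamma u$ and $\Gamma^{-1}u'$ by rigid fields. Then $\Psi\colon V\to V'$ and $\Theta\colon V'\to V$ are linear, preserve $\preceq$, and annihilate rigid fields. The fields $\Theta\Psi u-u$ and $\Psi\Theta u'-u'$ are rigid. Every statement below has a symmetric version with $\Psi$ and $\Theta$ interchanged.

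**Lemma 3.1.** *For each compact $K'\subset\Omega'$ there is $c>0$ such that $\sup_{K'}|\Psi A|\le c\|A\|_\infty$ for all bounded monotone fields $A$.*

**Proof.** Otherwise, (P2) gives a compact set $K_1'$ and monotone fields $A_k$ with $\|A_k\|_\infty\le1$ and $\operatorname{tr}e(\Psi A_k)(K_1')\ge4^k$. The field $A=\sum_k2^{-k}A_k$ belongs to $\mathcal M(C)$, and $2^{-k}A_k\preceq A$. So $\operatorname{tr}e(\Psi A)(K_1')\ge2^k$ for all $k$, which is impossible. □

The inequalities (4) involve only the order, so they can be transported by $\Psi$ and $\Theta$. Let $S\colon V\to V$ be linear and $g\in\mathcal M(C)$. We call $(S,g)$ *admissible* if for each $A\in\mathcal M(C)$ there is $c\ge0$ with
$$-cg\preceq SA\preceq A+cg,$$
and if one may take $c=\|A\|_\infty$ whenever $A$ is bounded. The next lemma shows that such an $S$ acts on jumps as multiplication by a function.

**Lemma 3.2.** *Let $\Omega_0$ be a dense subset of $\Omega$.*

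(i) *If $(S,g)$ is admissible and $g$ is single-valued on $\Omega_0$, then there is $s\colon\Omega_0\to[0,1]$ such that $j_x(Su)=s(x)j_x(u)$ for all $x\in\Omega_0$ and $u\in V$.*

(ii) *Let $(S_k,g_k)$ be pairs as in* (i)*, with functions $s_k$. Suppose that the $g_k$ are locally uniformly bounded and converge in $L^1_{\rm loc}$ to a monotone field $g$. If $y\in\Omega$, the set $gy$ has empty interior, and $p_k,q_k\in\Omega_0$ tend to $y$, then $s_k(p_k)-s_k(q_k)\to0$.*

**Proof.** Let $(S,g)$ be as in (i) and $x\in\Omega_0$. Admissibility gives
$$0\le j_x(SA)\le j_x(A)\quad\text{for }A\in\mathcal M(C).\tag{8}$$
Suppose that $u=A-B\in V$ vanishes near $x$. Choose a cutoff $\chi$ equal to $1$ near $x$ with $\chi u=0$. For large $c$, the field $u$ is the difference of $(1-\chi)A+cI$ and $(1-\chi)B+cI$, which belong to $\mathcal M(C)$ and are single-valued at $x$. So $j_x(Su)=0$. Therefore $j_x(Su)$ depends only on the germ of $u$ at $x$. By (8), it is also unchanged when a constant is added to $u$.

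*Claim.* Let $S_k,g_k,g,y,p_k,q_k$ satisfy the hypotheses of (ii), and let $v$ be a unit vector with $j_{y,v}(g)=0$. Suppose that $p_k\ne q_k$ and that the angle between $q_k-p_k$ and the line $\mathbb Rv$ is bounded away from zero. Let $A_k,B_k\in\mathcal M(C)$ satisfy $j_{p_k,v}(A_k)=j_{q_k,v}(B_k)=1$, and let the diameters of $A_kp_k$ and $B_kq_k$ be bounded by a constant $\rho$. Put
$$\alpha_k=j_{p_k,v}(S_kA_k),\qquad\beta_k=j_{q_k,v}(S_kB_k).$$
Then $\alpha_k-\beta_k\to0$.

To prove this, we place both germs in a single operator. After subtracting constants, we may assume that $A_kp_k$ and $B_kq_k$ lie in
$$K=\{\xi:|\xi|\le\rho,\ 0\le\langle\xi,v\rangle\le1\}.$$
There are $\theta>0$, unit vectors $\omega_k\perp v$, and disjoint balls $U_k\ni p_k$ and $\tilde U_k\ni q_k$ such that $\langle\omega_k,q-p\rangle\ge\theta|q-p|$ for $p\in U_k$ and $q\in\tilde U_k$. Shrink the balls so that $A_k(U_k)$ and $B_k(\tilde U_k)$ lie within $1/k$ of $K$. The operator equal to $A_k$ on $U_k$ and to $B_k+2\theta^{-1}(\rho+1)\omega_k$ on $\tilde U_k$ is monotone. By (P4), it extends to a monotone field $F_k$ with
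$$-1/k\le\langle F_k,v\rangle\le1+1/k\quad\text{and}\quad\|F_k\|_\infty\le c,$$
where $c$ does not depend on $k$.

The fields $P_k=S_kF_k+cg_k$ and $\tilde P_k=F_k-S_kF_k+cg_k$ are monotone, and
$$j_{p_k,v}(P_k)=\alpha_k,\qquad j_{q_k,v}(\tilde P_k)=1-\beta_k.$$
Their sum $F_k+2cg_k$ is locally uniformly bounded, so the measures $e(P_k)$ and $e(\tilde P_k)$ have locally uniformly bounded mass. By (P2), after moving a rigid field from one summand to the other, we may assume that $P_k$ and $\tilde P_k$ are locally uniformly bounded. Every subsequence then has a further subsequence along which $P_k,\tilde P_k,F_k,\alpha_k,\beta_k$ converge, say to $P,\tilde P,F,\alpha,\beta$. By (5),
$$\alpha+1-\beta\le j_{y,v}(P)+j_{y,v}(\tilde P)=j_{y,v}(F)+2c\,j_{y,v}(g)\le1.$$
Thus $\limsup_k(\alpha_k-\beta_k)\le0$, and the claim follows by symmetry.

We now prove (i). Fix $x\in\Omega_0$ and a unit vector $v$. Take $p_k=x$ and $q_k\to x$ in $\Omega_0$ satisfying the angle condition, and let $B_k$ be the hinge through $q_k$ with normal $v$. By the claim, $j_{x,v}(SA)$ has the same value $s(x,v)$ for all $A\in\mathcal M(C)$ with $j_{x,v}(A)=1$. Together with (8), this gives $j_{x,v}(Su)=s(x,v)j_{x,v}(u)$ for $u\in V$.

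If $h$ is a hinge through $x$, the sum of the convex sets $(Sh+g)x$ and $(h-Sh+g)x$ is a translate of the segment $hx$. So the first set is a point or a segment parallel to $hx$. Hence $s(x,v)$ is the same for all $v$ transversal to the hinge. The hinge is arbitrary, so $s(x,v)$ does not depend on $v$.

For (ii), choose a unit vector $v$ with $j_{y,v}(g)=0$ and a unit vector $\omega\perp v$. If $t_k\downarrow0$ slowly enough and $z_k\in\Omega_0$ is close enough to $y+t_k\omega$, then both pairs $(p_k,z_k)$ and $(q_k,z_k)$ satisfy the angle condition. Apply the claim to each pair, using hinges with normal $v$. □

From now on, $\Omega_0$ is the subset of $\Omega$ where $\Theta I$ is single-valued, and $\Omega_0'$ is the subset of $\Omega'$ where $\Psi I$ is single-valued. Every Lipschitz field $u'$ satisfies $-cI\preceq u'\preceq cI$ for some $c$, so $j_x(\Theta u')=0$ for $x\in\Omega_0$. We give $\Omega'\cup\{\infty\}$ the topology of the one-point compactification and put $\chi'(\infty)=0$ for $\chi'\in C_c^\infty(\Omega')$.

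**Lemma 3.3.** *There are a countable set $N\subset\Omega\setminus\Omega_0$ and a continuous map $\tau\colon\Omega\setminus N\to\Omega'\cup\{\infty\}$ such that the following hold for every $x\in\Omega_0$:*

(a) *$j_x(\Theta(\chi'u'))=\chi'(\tau x)\,j_x(\Theta u')$ for all $\chi'\in C_c^\infty(\Omega')$ and $u'\in V'$;*

(b) *if $\tau x\in\Omega'$ and $A'\in\mathcal M(C')$ is single-valued at $\tau x$, then $\Theta A'$ is single-valued at $x$.*

**Proof.** Let $\chi'$ be a cutoff and $Su=\Theta(\chi'\Psi u)$. By (4) and Lemma 3.1, $(S,c\,\Theta I)$ is admissible for some $c$. The field $\chi'(\Psi\Theta u'-u')$ is Lipschitz, so Lemma 3.2 (i) gives
$$j_x(\Theta(\chi'u'))=s_{\chi'}(x)\,j_x(\Theta u')\quad\text{for all }u'\in V'.$$
This identity determines $s_{\chi'}(x)$ and extends linearly to all test functions. It shows that $\chi'\mapsto s_{\chi'}(x)$ is a positive multiplicative linear functional on $C_c^\infty(\Omega')$. Such a functional is zero or a point evaluation. This defines $\tau x$ and proves (a).

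Let $N$ be the countable set of points of $\Omega$ at which the value of $\Theta I$ has nonempty interior. By Lemma 3.2 (ii), each function $\chi'\circ\tau$ has a limit at every point of $\Omega\setminus N$ and is continuous on $\Omega_0$. So $\tau$ extends continuously to $\Omega\setminus N$.

By (a), $j_x(\Theta A')$ depends only on the germ of $A'$ at $\tau x$, up to an additive constant. If $A'$ is single-valued at $\tau x$, then by (P4) the germ of $A'-A'(\tau x)$ is the germ of monotone fields of arbitrarily small supremum norm. Now (b) follows from Lemma 3.1 for $\Theta$. □

By symmetry we have a map $\tau'$ with properties (a′) and (b′).

Call a hyperplane $H$ *generic* if $e(\Theta I)$ vanishes on $H\cap\Omega$. All but countably many hyperplanes are generic. If $H$ is generic, then almost every point of $H\cap\Omega$ lies in $\Omega_0$, by (6).

**Lemma 3.4.** *Let $H$ be generic, and let $A,B\in\mathcal M(C)$ satisfy $e(A)\le e(B)$ on $\Omega\setminus H$. Let $U'\subset\Omega'$ be an open set such that $j_x(A)=0$ whenever $x\in H\cap\Omega_0$ and $\tau x\in U'$. Then $e(\Psi A)\le e(\Psi B)$ on $U'$.*

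**Proof.** Take a ball $U_1'\Subset U'$ and a cutoff $\chi'$ supported in $U'$ and equal to $1$ near $\overline{U_1'}$. Let $Q'$ be a large multiple of $\nabla\operatorname{dist}(\cdot,U_1')^2$. Then $Q'=0$ on $U_1'$ and $e(Q')\ge\mathbf 1\,dx$ on $\operatorname{supp}\nabla\chi'$. By (4), the field $u=\Theta(\chi'\Psi A)$ satisfies $u\preceq A+c\,\Theta Q'$ for some $c$. By (a) and (6), $e(u)$ vanishes on $H\cap\Omega$. Hence $u\preceq B+c\,\Theta Q'$. Applying $\Psi$, we get $\chi'\Psi A\preceq\Psi B+cQ'$, which gives the assertion on $U_1'$. □

**Theorem 3.5.** *The maps $\tau$ and $\tau'$ extend continuously to $\Omega$ and $\Omega'$. The open sets $O=\tau^{-1}(\Omega')$ and $O'=(\tau')^{-1}(\Omega)$ are dense in $\Omega$ and $\Omega'$, and $\tau\colon O\to O'$ is a homeomorphism with inverse $\tau'$. In particular, $m=n$.*

**Proof.** Let $X=\{x\in\Omega_0:\tau x\in\Omega_0'\}$, and define $X'$ symmetrically.

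We first show that $\tau'\tau x=x$ for $x\in X$. Otherwise, take a cutoff $\chi$ with $\chi(x)=1$ and $\chi(\tau'\tau x)=0$, and a hinge $h$ through $x$. Let $A=\chi h+cI\in\mathcal M(C)$. By (a′), $\Psi A$ is single-valued at $\tau x$. By (b), $A$ is single-valued at $x$, which is false. By symmetry, $\tau\colon X\to X'$ is a bijection with inverse $\tau'$.

We next show that $X$ is dense. The sets
$$Z_k=\{x'\in\Omega':\operatorname{diam}(\Psi I)x'\ge1/k\}$$
are closed in $\Omega'$, and their union is $\Omega'\setminus\Omega_0'$. Suppose that $X$ is not dense. By Baire's theorem in $\Omega_0$, there are a ball $U\subset\Omega$ and an index $k$ with $\tau(U\cap\Omega_0)\subset Z_k\cup\{\infty\}$. Take a generic $H$ meeting $U$ and a cutoff $\chi$ supported in $U$ that is not identically zero on $H$. Put
$$c=\|\nabla\chi\|_\infty,\qquad A=\chi h_H+cI,\qquad B=2cI.$$
Lemma 3.4 gives $e(\Psi A)\le2c\,e(\Psi I)$ on $\Omega'\setminus Z_k$.

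By (P5) applied to $\Psi A+\Psi I$, at $\mathcal H^{m-1}$-almost every point of $Z_k$ the values of $\Psi A$ and $\Psi I$ are parallel segments, the first possibly a point. The length of the first is locally bounded, and that of the second is at least $1/k$. Hence, on each compact subset of $\Omega'$, the measure $e(\Psi A)$ is bounded by a multiple of $e(\Psi I)$. By (3), every cutoff $\chi'$ then satisfies $\chi'\Psi A\preceq c_1(\Psi I+I)$ for some $c_1$. Applying $\Theta$ and (a), we obtain $\chi'(\tau x)j_x(A)=0$ for all $x\in\Omega_0$. So Lemma 3.4 applies with $U'=\Omega'$ and yields $A\preceq B$. This is false, since $e(A)$ charges $H$. Thus $X$, and likewise $X'$, is dense.

Now fix $p\in\Omega$, and let $Y\subset\Omega'\cup\{\infty\}$ be the set of cluster values of $\tau$ at $p$. A ball with a countable set removed is connected, so $Y$ is a nonempty compact connected metrizable space. To see that it is a single point, it suffices to show that it is countable.

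Let $\chi$ be a cutoff on the unit ball equal to $1$ near $0$, and let $G(x)=x/\sqrt{1+|x|^2}$. For large $k$, put
$$\chi_k(x)=\chi(k(x-p)),\qquad G_k(x)=G(k(x-p)).$$
The fields $G_k$ are monotone, Lipschitz and bounded by $1$. On $\operatorname{supp}\chi_k$ we have $e(G_k)\ge2^{-3/2}k\,\mathbf 1\,dx$, while $|\nabla\chi_k|\le k\|\nabla\chi\|_\infty$. By (4) and Lemma 3.1, there is a constant $c$, independent of $k$, such that
$$S_ku'=\Psi(\chi_k\Theta u'),\qquad g_k=c\,\Psi G_k$$
define admissible pairs on $V'$. The $g_k$ are single-valued on $\Omega_0'$ and locally uniformly bounded. By (a′), the associated functions are $s_k=\chi_k\circ\tau'$. Pass to a subsequence along which $g_k\to g$.

Let $y\in Y\cap\Omega'$. Since $X$ is dense, there are $x_k\in X$ with $\chi_k(x_k)=1$ and $p_k=\tau x_k\to y$. Then $s_k(p_k)=1$. Since $X'$ is dense and $\tau'$ is injective on it, $y$ is also a limit of points $q\in X'$ with $\tau'q\ne p$. Each such $q$ satisfies $s_k(q)=0$ for large $k$. So there are $q_k\to y$ in $X'$ with $s_k(q_k)=0$ for large $k$. By Lemma 3.2 (ii), $gy$ has nonempty interior. Hence $Y$ is countable.

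Therefore $\tau$, and likewise $\tau'$, extends continuously. The identities $\tau'\tau x=x$ and $\tau\tau'x'=x'$ extend by continuity from $X$ and $X'$ to $O$ and $O'$. Invariance of domain gives $m=n$. □

## 4. The local form of an additive bijection

Let $H$ be generic. Lemma 3.4 with $A=h_H$ and $B=0$ shows that
$$e(\Psi h_H)=0\quad\text{on }\tau(O\setminus H).\tag{9}$$

**Lemma 4.1.** *On each component of $O$, the map $\tau$ coincides with a projective map.*

**Proof.** Let $U\Subset O$ be a ball, and let a generic hyperplane $H$ cut it into open parts $U_+$ and $U_-$. By (9), $\Psi h_H$ equals a rigid field $r_\pm$ on the connected open set $\tau U_\pm$. Take $z\in\tau(H\cap U\cap\Omega_0)$. By (P1), $(\Psi h_H)z=[r_-z,r_+z]$, and by (b), $\nu=r_+z-r_-z\ne0$. For $y\in\tau U_+$ we have
$$0\le\langle y-z,r_+y-r_-z\rangle=\langle y-z,\nu\rangle.$$
Similarly, $\langle y-z,\nu\rangle\le0$ on $\tau U_-$. So the open sets $\tau U_\pm$ lie strictly on opposite sides of a hyperplane.

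If $x,p,q\in U$ and $x\notin[p,q]$, some generic hyperplane strictly separates $x$ from $[p,q]$. Hence $\tau x\notin[\tau p,\tau q]$. Thus $\tau'$ preserves collinearity on every ball in $\tau U$, and it is projective there by Lemma 2.3. Two projective maps that agree on an open set have proportional matrices, so the assertion follows by connectedness. □

Fix a component $O_1$ of $O$ and a projective map $T$ that equals $\tau$ on $O_1$, with $d>0$ there. For $u\in V$, define a field on $O_1$ by
$$\Lambda u=T^*\Psi u.$$
Then $0\preceq u$ implies $e(\Lambda u)\ge0$. By (a′) and (b′), the following hold whenever $x\in O_1$ and $Tx\in\Omega_0'$:

(c) $j_x(\Lambda(\chi u))=\chi(x)j_x(\Lambda u)$ for $\chi\in C_c^\infty(\Omega)$ and $u\in V$;

(d) $j_x(\Lambda u)=0$ if $u$ is Lipschitz, or if $u\in\mathcal M(C)$ is single-valued at $x$.

Let $\mathcal P_0$ be the set of generic hyperplanes $H$ such that $Tx\in\Omega_0'$ for almost every $x\in H\cap O_1$. It contains all but countably many hyperplanes.

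For any set $\mathcal P$ of hyperplanes with countable complement, let $W(\mathcal P)$ be the linear span of the fields
$$a\nabla\varphi-\varphi\nabla a.$$
Here $a$ is affine, and $\varphi$ is a continuous function with compact support in $\Omega$ that is affine on each component of the complement of finitely many hyperplanes from $\mathcal P$. Each $w\in W(\mathcal P)$ is locally rigid off a finite union $\Sigma$ of such hyperplanes, and its jumps across them are bounded and normal to them. Therefore
$$-h\preceq w\preceq h\tag{10}$$
for some positive combination $h$ of the hinges on these hyperplanes. In particular, $w\in V$.

We first determine $\Lambda$ on these fields.

**Lemma 4.2.** *For each ball $U\Subset O_1$ there is $\lambda\ge0$ such that $\Lambda h_H-\lambda h_H$ and $\Lambda w-\lambda w$ are rigid on $U$ for all $H\in\mathcal P_0$ and $w\in W(\mathcal P_0)$.*

**Proof.** Let $H\in\mathcal P_0$ have unit normal $\nu$. By (9), $\Lambda h_H$ is locally rigid on $U\setminus H$. If $H$ meets $U$, monotonicity shows that the jump of $\Lambda h_H$ across $H$ is $\lambda_H\nu$, where $\lambda_H$ is a nonnegative affine function on $H\cap U$.

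Let $w\in W(\mathcal P_0)$. By (10), $\Lambda w$ is locally rigid on $U\setminus\Sigma$ and has normal jumps. Near a point of $U$ lying on exactly one hyperplane $H$ of $\Sigma$, the field $w$ is the sum of $\alpha h_H$ and a Lipschitz field, where $\alpha$ is affine and $\alpha\nu$ is the jump of $w$. By (c) and (d),
$$j_x(\Lambda w)=\alpha(x)j_x(\Lambda h_H)\tag{11}$$
for almost all such points $x$. So the jump of $\Lambda w$ across $H$ is $\lambda_H$ times the jump of $w$.

Take $w=a\nabla\varphi-\varphi\nabla a$, where $\nabla\varphi$ has a nonzero jump on an open part of $H\cap U$. The jump of $\Lambda w$ is locally affine. Hence $a\lambda_H$ is affine on an open part of $H$ for every affine $a$. Since $\dim H\ge1$, the function $\lambda_H$ is constant.

Let distinct $H_1,H_2\in\mathcal P_0$ meet at $x\in U$. Choose affine equations $\ell_i=0$ for them so that $H_3=\{\ell_1=\ell_2\}\in\mathcal P_0$. There is a permitted function $\varphi$ equal to $\max(0,\ell_1,\ell_2)$ near $x$: take the minimum of this function and a tent function that is positive at $x$, chosen so that all creases lie in hyperplanes from $\mathcal P_0$. Near $x$, the field $\Lambda\nabla\varphi$ is rigid on each of three sectors. Its three jumps add up to zero at $x$, so
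$$\lambda_{H_1}\nabla\ell_1+\lambda_{H_3}(\nabla\ell_2-\nabla\ell_1)-\lambda_{H_2}\nabla\ell_2=0.$$
Thus $\lambda_{H_1}=\lambda_{H_2}$. Any two members of $\mathcal P_0$ that meet $U$ are both met inside $U$ by a third, so all the $\lambda_H$ have a common value $\lambda$. The fields in the statement are then piecewise rigid without jumps, and hence rigid on $U$. □

We cannot extend this conclusion by continuity, since Lemma 3.1 controls only monotone fields and not their differences. We use instead an approximation whose error is dominated by the derivative of a small monotone field.

**Lemma 4.3.** *Let $A$ be a monotone field, $U\Subset\Omega$ a ball, $\mathcal P$ a set of hyperplanes with countable complement, and $\varepsilon>0$. There are $w\in W(\mathcal P)$ and a smooth monotone field $G$ with $\|G\|_\infty\le\varepsilon$ such that, almost everywhere in $U$,*
$$|\langle A-w,v\rangle|\le\langle e(G)v,v\rangle\quad\text{for all unit vectors }v.$$

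**Proof.** Let $\psi\in C_c^\infty(\Omega)$. Interpolate $\psi$ on a fine triangulation cut out by the hyperplanes $x_i=k\delta$ and $x_i-x_l=k\delta$, $k\in\mathbb Z$, translated so that they all belong to $\mathcal P$. The interpolants and their gradients converge uniformly to $\psi$ and $\nabla\psi$. So the uniform closure of $W(\mathcal P)$ contains $a\nabla\psi-\psi\nabla a$ and $\nabla(a\psi)$ for every affine $a$. It therefore contains $\psi\nabla a$, and hence every smooth compactly supported field.

By (P4), we may assume that $A$ is defined on $\mathbb R^n$ and $|A|\le\rho$ for some $\rho>0$. Let $0<t<1$, $\delta>0$, $|v|=1$ and $x,y\in B(z,t\delta)$. Monotonicity between $x$ and $y\pm\delta v$ gives
$$\langle A(y-\delta v),v\rangle-4\rho t\le\langle Ax,v\rangle\le\langle A(y+\delta v),v\rangle+4\rho t.$$
Put $\mu=\langle e(A)v,v\rangle$. The mean of $\langle A(y+\delta v)-A(y-\delta v),v\rangle$ over $y\in B(z,t\delta)$ equals
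$$\frac1{|B(z,t\delta)|}\int_{-\delta}^{\delta}\mu(B(z+sv,t\delta))\,ds\le\frac{2\delta\,\mu(B(z,2\delta))}{|B(z,t\delta)|}.$$
Fix a smooth compactly supported mollifier $\eta\ge0$ that is positive on $\overline{B(0,2)}$, and let $\eta_\delta=\delta^{-n}\eta(\cdot/\delta)$. We obtain
$$\operatorname*{osc}_{B(z,t\delta)}\langle A,v\rangle\le8\rho t+c_t\delta\,\langle e(A*\eta_\delta)(z)v,v\rangle,$$
where $c_t$ does not depend on $z$, $v$ or $\delta$.

Let $\tilde A$ be a mollification of $A$ with a kernel supported in $B(0,t\delta)$, and choose $w\in W(\mathcal P)$ with $|w-\tilde A|\le\rho t$ on $U$. Fix a bounded smooth monotone field $G_0$ with $e(G_0)\ge\mathbf 1$ on $U$. Then
$$G=9\rho t\,G_0+c_t\delta\,A*\eta_\delta$$
satisfies the required inequality. Its norm is at most $\varepsilon$ if first $t$ and then $\delta$ is chosen small enough. □

**Lemma 4.4.** *Let $U$ and $\lambda$ be as in Lemma 4.2. Then $e(\Lambda A)\ge\lambda e(A)$ on $U$ for every $A\in\mathcal M(C)$.*

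**Proof.** Write $Ru=\Lambda u-\lambda u$. Let $U_1\Subset U$ be a ball with center $z$. Take a radially nonincreasing cutoff $\zeta(x)=\beta(|x-z|)$ supported in $U_1$, and a cutoff $\chi$ such that $\zeta=1$ near $\{z\}\cup\operatorname{supp}\chi$. With $t=|x-z|$ and $\omega=(x-z)/t$, put
$$\sigma(x)=-\frac{t\beta'(t)}{n-1}\,(\mathbf 1-\omega\otimes\omega).$$
This matrix field is smooth, compactly supported and positive semidefinite. It satisfies $\chi\sigma=0$ and $\operatorname{div}\sigma=\nabla\zeta$. Integration by parts gives
$$\int\zeta\operatorname{tr}e(u)=\int\sigma:e(u)\tag{12}$$
for every difference $u$ of monotone fields on $U$.

Let $\mathcal P$ consist of the members of $\mathcal P_0$ on which $e(A)$ vanishes. Given $\varepsilon>0$, take $w$ and $G$ from Lemma 4.3, and $\Sigma$ and $h$ as in (10). Put
$$u_1=\chi(A-w),\quad u_2=A-u_1,\quad\chi_1=\chi,\quad\chi_2=1-\chi,\quad c=\|\nabla\chi\|_\infty.$$
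By (3) and Lemma 4.3, for $i=1,2$,
$$-c\,e(G)\le e(u_i)\le\chi_ie(A)+c\,e(G)\quad\text{on }\Omega\setminus\Sigma.\tag{13}$$
On $\Sigma$ we have $e(u_i)=\pm\chi e(w)\ge-e(h)$. So $0\preceq u_i+cG+h$. Applying $\Lambda$ and using (9), we get
$$e(\Lambda u_i)\ge-c\,e(\Lambda G)\quad\text{on }U\setminus\Sigma.\tag{14}$$

At almost every $x\in\Sigma\cap U$, we have $j_x(RA)=0$ by (d), and $j_x(Rw)=0$ by Lemma 4.2. Then $j_x(Ru_i)=0$ by (c), so $e(Ru_i)$ vanishes on $\Sigma\cap U$ by (6). Combining this with (13) and (14), we obtain, on all of $U$,
$$e(Ru_i)\ge-\lambda\chi_ie(A)-c\,e(\lambda G+\Lambda G).\tag{15}$$

The measure $e(\lambda G+\Lambda G)$ is positive semidefinite on $O_1$. Lemma 3.1 and integration by parts against a fixed cutoff show that its mass on $U$ is $O(\varepsilon)$. By (12), (15) and $\chi\sigma=0$,
$$\begin{aligned}\int\zeta\operatorname{tr}e(RA)&=\int\sigma:e(Ru_1)+\int\zeta\operatorname{tr}e(Ru_2)\\&\ge-\lambda\int(\zeta-\chi)\operatorname{tr}e(A)-O(\varepsilon).\end{aligned}$$
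Let $\varepsilon\to0$, and then let $\chi$ and $\zeta$ tend pointwise to the characteristic function of $U_1$. We get $\operatorname{tr}e(RA)(U_1)\ge0$. Since $U_1$ is arbitrary, the Besicovitch differentiation theorem gives $\operatorname{tr}e(RA)\ge0$ on $U$.

Finally, let $P$ be an invertible matrix. Identity (12) remains true with $PP^\top:e(u)$ in place of the trace, provided that $\zeta(x)$ and $\sigma(x)$ are replaced by $\zeta(\tilde x)$ and $P\sigma(\tilde x)P^\top$, where $\tilde x=z+P^{-1}(x-z)$. The same argument with ellipsoids in place of balls yields $PP^\top:e(RA)\ge0$ on $U$. As $P$ is arbitrary, $e(RA)\ge0$. □

**Theorem 4.5.** *After the matrix of $T$ is multiplied by a suitable positive constant, the field $T^*\Psi A-A$ is rigid on $O_1$ for every $A\in\mathcal M(C)$.*

**Proof.** Let $U$ and $\lambda$ be as above, and take any ball $U'\Subset TU$. Apply Lemmas 4.2 and 4.4 on $U'$ to $\Lambda'=(T^{-1})^*\Theta$, and let $\lambda'$ be the resulting constant.

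Choose $H\in\mathcal P_0$ meeting $T^{-1}U'$ whose image hyperplane $H'$ belongs to $\mathcal P_0'$. On $U'$, the field $\Psi h_H$ is rigid on both sides of $H'$ and has a normal jump. The argument for (11) gives $j_{x'}(\Lambda'\Psi h_H)=\lambda'j_{x'}(\Psi h_H)$ for almost every $x'\in H'\cap U'$. Applying $T^*$, we get
$$j_x(h_H)=\lambda'j_x(\Lambda h_H)=\lambda'\lambda\,j_x(h_H)$$
at the corresponding points of $H$. So $\lambda\lambda'=1$.

By Lemma 4.4, $\Lambda'\Psi A-\lambda'\Psi A$ is monotone on $U'$. Applying $T^*$ and using Lemma 4.4 again, we obtain
$$e(A)\ge\lambda'e(\Lambda A)\ge\lambda'\lambda\,e(A)=e(A)\quad\text{on }T^{-1}U'.$$
Thus $e(\Lambda A)=\lambda e(A)$ on $U$, with $\lambda>0$. Taking $A=I$, we see that the constants agree on overlapping balls. So one constant serves on the connected set $O_1$. It remains to multiply the matrix of $T$ by $\lambda^{-1/2}$. □

## 5. Additive bijections and projective maps

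We keep the notation of §4, with $T$ scaled as in Theorem 4.5.

**Lemma 5.1.** *We have $O_1=\Omega$. Moreover, $d>0$ on $C$ and $T(C)=C'$.*

**Proof.** By Theorem 4.5,
$$\Theta A'-T^*A'\text{ is rigid on }O_1\text{ for every }A'\in\mathcal M(C').\tag{16}$$
Fix $z\in O_1$. If $d(p)=0$, then $Lp+b\ne0$. So by (7),
$$\langle z-x,(T^*I)(x)\rangle=d(z)\left(\langle Tz,Lx+b\rangle-\frac{|Lx+b|^2}{d(x)}\right)\to-\infty\tag{17}$$
as $x\in O_1$ tends to such a point $p$.

Suppose that $y\in\Omega\cap\partial O_1$. Since $\Theta I$ is bounded near $y$, (16) and (17) give $d(y)>0$. Since $y\notin O$, we have $\tau y=\infty$, and so $Ty\in\partial C'$. The point $y$ is not isolated in $\partial O_1$. Otherwise a punctured neighborhood of $Ty$ would lie in the convex set $\Omega'$, and so would $Ty$.

Hence there are distinct points $y_k\in\Omega\cap\partial O_1$, different from $y$, that tend to $y$. The points $p_k=Ty_k$ lie in $\partial C'$. Choose outer unit normals $\nu_k$ to $C'$ at $p_k$, and pairwise disjoint balls $B(p_k,\delta_k)$. Put
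$$\psi_k(x)=k\langle\nu_k,x-p_k\rangle+\delta_k^2-|x-p_k|^2.$$
Define $\varphi(x)=|x|^2+\max(0,\sup_k\psi_k(x))$ on $C'$, and $\varphi=\infty$ elsewhere. On $C'$, this is the supremum of $|x|^2$ and the affine functions $|x|^2+\psi_k(x)$. The supremum is attained at every point of $C'$, because at most one $\psi_k$ is positive there. So $\varphi$ is lower semicontinuous, convex and subdifferentiable at every point of $C'$, that is, $\partial\varphi\in\mathcal M(C')$.

Near $p_k$ we have $\nabla\varphi=2p_k+k\nu_k$ in $\Omega'$. By (16), $\Theta\partial\varphi$ is unbounded near $y$, a contradiction. Therefore $O_1=\Omega$. By symmetry $O'=\Omega'$, and so $T(\Omega)=\Omega'$.

If $d(p)=0$ for some $p\in\partial C$, then (16), (17) and Lemma 2.1 show that $p\notin D(\Theta I)$, contrary to $\Theta I\in\mathcal M(C)$. Thus $d>0$ on $C$ and $T(C)\subset C'$. The symmetric statement for $T^{-1}$ completes the proof. □

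We can now state the classification.

**Theorem 5.2.** *Let $n,m\ge2$, and let $C\subset\mathbb R^n$ and $C'\subset\mathbb R^m$ be closed convex sets with nonempty interior. A mapping $\Gamma\colon\mathcal M(C)\to\mathcal M(C')$ is an additive bijection if and only if $m=n$ and*
$$T^*(\Gamma A)=A+r(A)\quad\text{for all }A\in\mathcal M(C),\tag{18}$$
*where*

(i) *$T$ is a projective map of $C$ onto $C'$ whose denominator $d$ is positive on $C$;*

(ii) *$r\colon\mathcal M(C)\to\mathcal R$ is additive, and $\rho\mapsto\rho+r(\rho+N_C)$ is a bijection of $\mathcal R$.*

*In this case $T$, $d$ and $r$ are uniquely determined by $\Gamma$, and* (2) *holds.*

**Proof.** Let $\Gamma$ be an additive bijection. Theorems 3.5 and 4.5 and Lemma 5.1 give $m=n$ and a map $T$ as in (i) for which the field $r(A)=T^*(\Gamma A)-A$ is rigid. By Lemma 2.2 and (P1), the equality (18) holds as an equality of maximal monotone operators, and (2) follows. The map $r$ is additive. The automorphism $T^*\Gamma$ permutes the invertible elements of $\mathcal M(C)$, which are the operators $\rho+N_C$ with $\rho\in\mathcal R$. This proves (ii).

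Conversely, under (ii) the map $A\mapsto A+r(A)$ is additive and maps each class $A+\mathcal R$ bijectively onto itself. So Lemma 2.2 shows that (18) defines an additive bijection.

For uniqueness, it suffices to consider a projective map $T$ of $C$ onto itself such that $T^*A-A$ is rigid for every $A$. Taking hinges for $A$, we see that $T$ preserves every hyperplane section of $\Omega$. So $T$ is the identity and $d$ is constant. Taking $A=I$ gives $d=1$. □

**Corollary 5.3.** *Let $C$ and $C'$ be as in Theorem 5.2. The following are equivalent:*

(i) *the semigroups $\mathcal M(C)$ and $\mathcal M(C')$ are isomorphic;*

(ii) *the semigroups $\mathcal F_0(C)$ and $\mathcal F_0(C')$ of maximal monotone functions are isomorphic;*

(iii) *$m=n$, and some projective map with positive denominator on $C$ takes $C$ onto $C'$.*

*When they hold, the isomorphism can be chosen so that this projective map takes the solution set of each equilibrium problem onto the solution set of its image.*

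**Proof.** Conditions (i) and (ii) are equivalent by [3, Theorem 4.7] and the identity $f_{A+B}=f_A+f_B$. Conditions (i) and (iii) are equivalent by Theorem 5.2. For the last assertion, take $r=0$ in (2). □

For example, all convex quadrilaterals have isomorphic semigroups, while a triangle, a square and a disk have pairwise nonisomorphic ones. If $C=\mathbb R^n$ with $n\ge2$, the denominator must be constant. So every additive automorphism of the everywhere defined maximal monotone operators on $\mathbb R^n$ comes from an affine change of variable and a positive scalar, up to rigid terms.

**Remark 5.4.** Theorem 5.2 fails in dimension one. An element of $\mathcal M([0,1])$ is given by a real constant and a finite positive measure on $(0,1)$, namely its derivative. Doubling the atomic part of this measure, while keeping the constant and the diffuse part, defines an additive automorphism that is not of the form (18).
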